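\documentclass{article}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\title{Strong Value-Bounded Consistency for Gaussian Updates:\\ A Throughput Threshold at Four Parameters per Worker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong Value-bounded Asynchronous Parallel (VAP) model of Wei et al.\ keeps any two replicas of a parameter server within $2v$ in every coordinate, however many workers there are, and delivers each worker's updates in FIFO order. We ask how much throughput this guarantee permits. We consider $P$ asynchronous workers, $K$ parameters and independent standard Gaussian updates, and we count the updates that become visible to everyone per network delay.

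The answer changes at $K=4P$. If $K\ge(4+\varepsilon)P$, every protocol has throughput $O_\varepsilon(v^2)$ with high probability, regardless of $P$ and even if it knows all updates in advance. If $K\le(4-\varepsilon)P$, $P$ is large, and $v$ and the time horizon lie between $P^2$ and a fixed power of $P$, a server that uses exhaustive search attains $v^2\exp((\log P)^{1/4})$. When $P/K$ and $v/K$ exceed a polylogarithmic factor and the horizon is at least $P$, the optimal throughput is $v^2P/\sqrt K$ up to polylogarithmic factors. The barrier comes from preserving order \emph{across} parameters. If order is preserved only within each parameter, then for every $K$, with $P$ and $v$ at least polylogarithmic and horizon at least $P$, strong VAP attains $Pv^2$ up to polylogarithmic factors. This is optimal even for weak VAP.
\end{abstract}

\section{Introduction}

A parameter server lets workers compute on local replicas of a shared model, and its consistency model says how far those replicas may drift. The Stale Synchronous Parallel model~\cite{ho} limits the age of a missing update. Wei et al.~\cite{wei} proposed to limit its value, in two ways. Under \emph{weak VAP}, each worker's unsynchronized updates sum to at most $v$ in every coordinate, so two replicas can differ by order $Pv$. Under \emph{strong VAP}, two replicas differ by at most $2v$. Both models include read-my-writes and FIFO delivery. The convergence proof in~\cite{wei} invokes the strong model, while the scalability experiment uses the weak one. This leaves open whether a gap independent of $P$ can coexist with a throughput that grows with $P$.

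Earlier work does not settle the question. Yu and Vahdat~\cite{yu} give protocols that bound the numerical error of replicas, and MLFabric~\cite{mlfabric} schedules updates to bound the divergence between a server and its backup. Elastic consistency~\cite{elastic} relates bounds of this kind to the convergence of stochastic gradient descent (SGD). The latency bounds of Lipton and Sandberg~\cite{lipton} and of Attiya and Welch~\cite{attiya} concern exact consistency. The closest statement is due to Dai et al.~\cite{dai}, who argue informally that a related value bound needs as much communication as strong consistency. We know of no previous throughput bound for strong VAP that accounts for cancellation between updates.

Cancellation is what makes the question hard. If all updates equal $+1$, a replica that may move only $O(v)$ per network delay can absorb only $O(v)$ of them. Noisy updates behave differently. One worker can issue about $v^2$ of them before reaching the threshold. Moreover, a server holding $P$ queues can choose a prefix of each so that the chosen updates nearly cancel, and can plan many such choices together. A lower bound has to defeat every such plan. For independent standard Gaussian updates we prove the following, each with high probability. Horizons and logarithmic factors are made precise in Section~\ref{sec:theory}.

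\textbf{No scaling above four parameters per worker.} For $K\ge(4+\varepsilon)P$, FIFO delivery and a replica gap of $2v$ force throughput $O_\varepsilon(v^2)$. A single active worker already attains this up to a logarithm (Theorem~1).

\textbf{The constant four is exact.} For $K\le(4-\varepsilon)P$, with $v$ and the horizon between $P^2$ and a fixed power of $P$, the throughput can exceed $v^2$ by a factor that tends to infinity with $P$. The server is not computationally efficient (Theorem~2).

\textbf{The rate for few parameters.} When $P/K$ and $v/K$ are at least polylogarithmic and the horizon is at least $P$, the optimal throughput is $v^2P/\sqrt K$ up to polylogarithmic factors, and an efficient server attains it (Theorem~3).

\textbf{Per-parameter order restores scaling.} Suppose that FIFO order is required only within each parameter. For $P$ and $v$ at least polylogarithmic and horizon at least $P$, strong VAP is then as fast as weak VAP up to polylogarithmic factors, for every $K$ (Theorem~4). Per-key guarantees are already used in systems~\cite{lapse}.

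The constant four comes from a dimension count that is familiar in probability. A batch has two endpoints in each of $P$ queues, and random walks turn each endpoint into two spatial dimensions. The same count explains why the $N$-parameter Brownian sheet in $\R^d$ has double points exactly when $d<4N$~\cite{dalang}; see~\cite{asselah} for sums of random walk ranges. Those results fix $N$ and $d$. We need both to grow, and we need a whole monotone sequence of near-coincidences, where the cited result asks for one. Balancing random vectors by choosing signs is studied in~\cite{karmarkar,turner,fiedler}, but FIFO order rules out a free choice of signs. Our proofs use chaining, the energy method and Gaussian hypercontractivity, which are standard. Growing a set by random translates follows the covering argument of Rogers~\cite{rogers}, and the hierarchy of shortcuts resembles Biskup's for long-range percolation~\cite{biskup}.

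\section{Consistency Models}
\label{sec:models}

There are a server and $P\ge2$ workers. Worker $p$ has a stream of updates $u_{p,1},u_{p,2},\dots\in\R^K$, all independent with law $N(0,I_K)$. This is constant-step SGD on pure noise, and the threshold $v\ge1$ is measured in units of one step. (In the convergence theorem of~\cite{wei}, the ratio of threshold to step size is likewise constant.)

Let $W_p(n)=\sum_{i\le n}u_{p,i}$. A \emph{cut} is a vector $\bc$ of $P$ nonnegative integers. Its size and its value are
\[
|\bc|=\sum_p c_p,\qquad S(\bc)=\sum_p W_p(c_p).
\]
Cuts are ordered coordinatewise. A \emph{chain} is a nondecreasing sequence of cuts, and a \emph{step} of a chain is a pair of consecutive cuts.

\subsection{Asynchronous Executions}

Time passes in rounds, each of one network delay. In a round, a process receives the messages sent to it in earlier rounds, computes, and sends messages. Computation and message sizes are unlimited. A worker draws its updates one at a time and must issue each before drawing the next. The protocol learns an update only when it is drawn.

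A scheduler may pause any worker in any round without telling anyone. A paused worker does nothing and keeps its replica. The guarantees below must hold for all replicas under every pattern of pauses. Throughput is measured in the execution with no pauses.

\subsection{FIFO, Weak VAP and Strong VAP}

Under FIFO delivery, a worker sees a prefix of the issued updates of every worker. Vector updates are atomic. So at the end of round $r$, the replica of worker $q$ is $\theta_q(r)=S(\nu^q(r))$ for a cut $\nu^q(r)$ that starts at $0$ and is nondecreasing in $r$. Read-my-writes means that $\nu^q_q(r)$ is the number of updates issued by $q$. Let $m(r)=\min_q\nu^q(r)$ be the cut visible to everyone. The \emph{throughput} over $R$ rounds is
\[
\Phi(R)=|m(R)|/R .
\]
We consider two value bounds.
\begin{itemize}
\item[(V1)] If worker $p$ issues its $n$th update in round $r$, then $\|W_p(n)-W_p(m_p(r-1))\|_\infty\le v$.
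\item[(V2)] For all $p$, $q$ and $r$, $\|\theta_p(r)-\theta_q(r)\|_\infty\le2v$.
\end{itemize}
\emph{Weak VAP} is (V1), and \emph{strong VAP} is (V1) together with (V2). Wei et al.\ derive (V2) from a bound on the \emph{half-synchronized} updates, those seen by someone other than their author but not by everyone. Our impossibility results need only (V2) in its place. Our protocols also keep the signed sum of the half-synchronized updates below $v$. They do not bound the sum of their absolute values, which would forbid cancellation altogether.

\subsection{Per-Parameter FIFO}

Under \emph{per-parameter FIFO}, each of the $K$ coordinates has its own cuts $\nu^q(r)$ and $m(r)$, and (V1) and (V2) apply to each coordinate. An update counts towards the throughput once all of its coordinates are visible to everyone. Unqualified, FIFO means the vector version above.

\section{Theoretical Analysis}
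\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean norm and set $\Lambda=\log(PKvR)$. The letter $C$ denotes a large constant that may change between occurrences. It is absolute, except in the proofs of Theorems~1 and~2, where it may depend on the fixed quantities in the statement being proved.

We use three standard facts. In the first two, $Z\in\R^n$ has independent centered Gaussian entries.
\begin{itemize}
\item[(G1)] If all variances are at most $\sigma^2$, then $\Pr[\|Z\|^2>4\sigma^2(n+t)]\le e^{-t}$.
\item[(G2)] If all variances are at least $\sigma^2$, then $\Pr[\|Z\|^2\le n\tau]\le(e\tau/\sigma^2)^{n/2}$.
\item[(G3)] If $Y,Y'\sim N(0,VI)$ are jointly Gaussian with cross-covariance $\rho VI$, where $0\le\rho\le1$, then $\Pr[Y\in\cA,\,Y'\in\cA]\le\Pr[Y\in\cA]^{2/(1+\rho)}$ for every Borel set $\cA$.
\end{itemize}
The first two are Markov's inequality for $e^{\|Z\|^2/4\sigma^2}$ and $e^{-\|Z\|^2/2\tau}$. The third is Nelson's hypercontractive inequality~\cite{nelson} applied to indicators.

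Asynchrony turns (V2) into a speed limit, by an indistinguishability argument in the style of~\cite{lipton,attiya}.

\paragraph{Lemma 1:} Under (V2), the execution without pauses satisfies $\|\theta_1(r)-\theta_1(r-1)\|_\infty\le4v$ for all $r$.

\textbf{Proof:} Pause worker 2 in round $r$ only. This does not affect worker 1 in that round. Hence $\theta_1(r)$ and $\theta_1(r-1)$ are both within $2v$ of $\theta_2(r-1)$. $\square$

\paragraph{Theorem 1 (no scaling above $4P$):} Let $\varepsilon\in(0,1]$ and $K\ge(4+\varepsilon)P$. Every FIFO protocol satisfying (V2) has, with probability at least $1-e^{-K}$,
\[
\Phi(R)\le C_\varepsilon v^2\qquad\text{for all }R\ge1,
\]
where $C_\varepsilon$ depends only on $\varepsilon$. This holds even if the protocol knows all updates in advance.

\paragraph{Theorem 2 (unbounded speedup below $4P$):} Fix $\varepsilon\in(0,1]$ and $\alpha\ge2$, and let $P$ be large enough in terms of them. If $K\le(4-\varepsilon)P$ and $v,R\in[P^2,P^\alpha]$, some FIFO strong VAP protocol has, with probability at least $1-1/R$,
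\[
\Phi(R)\ge v^2\exp\big((\log P)^{1/4}\big).
\]

\paragraph{Theorem 3 (few parameters):} Let $R\ge P$. Each bound below holds with probability at least $1-1/R$.
\begin{itemize}
\item[(a)] If $K\le5P$, every FIFO strong VAP protocol has $\Phi(R)\le C\Lambda^{3/2}v^2P/\sqrt K$.
\item[(b)] If $P\ge CK\Lambda^3$ and $v\ge CK\Lambda^2$, some polynomial-time FIFO strong VAP protocol has $\Phi(R)\ge v^2P/(C\Lambda^{5/2}\sqrt K)$.
\end{itemize}

\paragraph{Theorem 4 (relaxing one guarantee):} Let $R\ge P\ge C\Lambda^3$ and $v\ge C\Lambda^2$, with $K$ otherwise arbitrary. Each bound below holds with probability at least $1-1/R$.
\begin{itemize}
\item[(a)] Some polynomial-time strong VAP protocol with per-parameter FIFO has $\Phi(R)\ge Pv^2/(C\Lambda^{5/2})$.
\item[(b)] Some FIFO weak VAP protocol has $\Phi(R)\ge Pv^2/(C\Lambda)$.
\item[(c)] Every weak VAP protocol, with either kind of FIFO, has $\Phi(R)\le C\Lambda Pv^2$.
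\end{itemize}

This section proves the impossibility results and constructs the chains behind Theorem~2. Section~\ref{sec:design} gives the protocols.

\subsection{Proof of Theorem 1}

By Lemma~1, the views of worker 1 form a chain whose value moves by at most $4v\sqrt K$ in each step. We show that no such chain can gain much from long steps.

Let $\delta=\varepsilon/8$. An \emph{$(x,k)$-family} is a sequence of cuts $\ba^1\le\bb^1\le\dots\le\ba^k\le\bb^k$ such that $|\bb^k|\le kx^{1+\delta}v^2$ and, for every $j$,
\[
|\bb^j-\ba^j|\ge xv^2,\qquad\|S(\bb^j)-S(\ba^j)\|\le4v\sqrt K .
\]

\paragraph{Lemma 2:} There is $x_0(\varepsilon)$ such that, for all $x\ge x_0$ and $k\ge1$, an $(x,k)$-family exists with probability at most $2x^{-\varepsilon Kk/40}$.

\textbf{Proof:} Put $y=x^{1+\delta}$. Let $g_0$ be the largest power of two with $Pg_0\le v^2$, or $g_0=1$ if $v^2<P$. In both cases $Pg_0\ge v^2/2$. For $0\le l\le l_*=\log_2g_0$, let $g_l=2^{-l}g_0$.

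The \emph{$l$-pattern} of a family consists of the integers $\lceil a^j_p/g_l\rceil$ and $\lfloor b^j_p/g_l\rfloor$. It determines the $(l-1)$-pattern. It is a pair of chains of $k$ cuts each, whose sizes are at most $T=kP(2^{l+1}y+1)$. So the number of $l$-patterns is at most
\begin{equation}
\binom{T+kP}{kP}^2\le(11\cdot2^ly)^{2kP}.\label{eq:count}
\end{equation}
Let $Y^l_j$ be the sum of the $u_{p,n}$ over all $p$ and all $n$ with $g_l\lceil a^j_p/g_l\rceil<n\le g_l\lfloor b^j_p/g_l\rfloor$. Write $Y^l=(Y^l_1,\dots,Y^l_k)\in\R^{Kk}$. At the last level $Y^{l_*}_j=S(\bb^j)-S(\ba^j)$, so a family has $\|Y^{l_*}\|\le4v\sqrt{Kk}$.

Fix an $l$-pattern with $l\ge1$. Passing from level $l-1$ to level $l$ adds at most two intervals of length $g_l$ for each pair $(j,p)$, and different $j$ use disjoint updates. Thus $Y^l-Y^{l-1}$ has independent centered Gaussian entries of variance at most $2Pg_l\le2^{1-l}v^2$. Apply (G1) with $t=Kk\log(11\cdot2^ly)$, and use \eqref{eq:count} and $2P\le K/2$. Outside an event of probability at most $\sum_{l\ge1}(11\cdot2^ly)^{-Kk/2}\le(11y)^{-Kk/2}$, all patterns at all levels satisfy
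\[
\|Y^l-Y^{l-1}\|^2\le2^{3-l}v^2Kk\,\big(1+\log(11\cdot2^ly)\big).
\]
Summing the square roots over $l$, any family then has $\|Y^0\|^2\le Cv^2Kk\log x$.

For a fixed $0$-pattern, $Y^0$ has independent entries of variance at least $(x-2)v^2\ge xv^2/2$. By (G2) and \eqref{eq:count}, the probability that some $0$-pattern makes $Y^0$ this small is at most
\[
(11y)^{2kP}\Big(\frac{C\log x}{x}\Big)^{Kk/2}
\le\Big(Cx^{\frac{4(1+\delta)}{4+\varepsilon}-1}\log x\Big)^{Kk/2}
\le\big(Cx^{-\varepsilon/10}\log x\big)^{Kk/2}.
\]
For large $x$, both error probabilities are at most $x^{-\varepsilon Kk/40}$. $\square$

\paragraph{Back to Theorem 1:} Take $x_0$ to be a large power of two depending on $\varepsilon$, and let $x$ range over the powers of two with $x\ge x_0$. We can arrange that $\sum_x2x^{-\delta}\le1/2$ and, by Lemma~2, that with probability at least $1-e^{-K}$ there is no $(x,k)$-family for any such $x$ and any $k$.

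Let $n=|\nu^1(R)|$. Suppose that the chain $\nu^1(0),\dots,\nu^1(R)$ has $k\ge1$ steps of size in $[xv^2,2xv^2)$. These steps do not form a family, so $n>kx^{1+\delta}v^2$. Their total size is therefore at most $2kxv^2\le2x^{-\delta}n$. Summing over $x$, the steps of size at least $x_0v^2$ contribute at most $n/2$. The other steps contribute at most $x_0v^2R$. Hence $|m(R)|\le n\le2x_0v^2R$. $\square$

\paragraph{Remark:} The proof uses only Euclidean norms, so it also covers some nontrivial objectives. Suppose that each update is standard Gaussian noise plus a state-dependent drift, and that all drifts lie in a fixed subspace of dimension at most $K/2$. Project onto the orthogonal complement and replace $v$ by $2v$. This gives $\Phi(R)\le Cv^2$ with probability at least $1-e^{-K/2}$ whenever $K\ge10P$.

\subsection{Short Chains for Theorem 2}

\paragraph{Lemma 3:} Let $\varepsilon,\alpha,P,v$ be as in Theorem~2, let $K=\lfloor(4-\varepsilon)P\rfloor$, and let $h$ be an integer in $[P^3,v^2]$. Put $J=\lfloor P\exp(-2(\log P)^{1/4})\rfloor$. With probability at least $1-e^{-P}$, there is a chain of $J$ steps from $0$ to $(h,\dots,h)$ whose value moves by at most $v\sqrt K(\log P)^{-3/4}$ in Euclidean norm in each step.

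\medskip
We build the chain from \emph{loops}, which are long steps along which the value barely changes. The next lemma finds one loop, and we then insert loops at many scales.

\paragraph{Lemma 4:} For $\eta\in(0,1)$ there is an integer $M(\eta)$ such that the following holds for large $P$ and $2P\le K\le4P$. Let $\cI,\cH$ be disjoint sets of workers with $|\cI|\ge K/4+1$ and $|\cH|\ge\eta P$. Fix integers $\ell\ge P^2$, $x_p\ge M\ell$ and $\kappa_p\in[0,100\ell]$, with $\kappa_p=0$ on $\cH$. With probability at least $1-e^{-P}$, there are integers $a_p,b_p\in[x_p-M\ell,\,x_p+M\ell]$, for $p\in\cI\cup\cH$, such that
\[
\kappa_p\le b_p-a_p\le\kappa_p+2\ell,\qquad
\Big\|\sum_{p\in\cI\cup\cH}\big(W_p(b_p)-W_p(a_p)\big)\Big\|_\infty\le P .
\]

\textbf{Proof:} The workers in $\cI$ will reach a set that is not too small. The workers in $\cH$, called \emph{helpers}, will then enlarge this set until it contains the origin.

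\emph{A set of measure $e^{-O(P)}$.} Let $d=2|\cI|$, so that $K/2+2\le d\le2P$ and $d\ge P$. For $t=(t'_p,t''_p)_{p\in\cI}\in\{1,\dots,\ell\}^d$, put
\[
X(t)=\sum_{p\in\cI}\big(W_p(x_p+\kappa_p+t''_p)-W_p(x_p-t'_p)\big),\qquad
\cA=\bigcup_t\big(X(t)+[-P,P]^K\big).
\]
Given the updates, let $\varphi$ be the density of $X(t)+U$, where $t$ is uniform and $U$ is uniform on $[-P,P]^K$. It is supported on $\cA$.

Take independent uniform $t,\tilde t$ and let $n=\|t-\tilde t\|_1$. Given $t$ and $\tilde t$, we have $X(t)-X(\tilde t)\sim N(0,nI)$. The convolution of two densities is bounded by the supremum of either, so
\[
\E\int\varphi^2\le\E\min\big\{(2P)^{-K},(2\pi n)^{-K/2}\big\}\le\E(n+d)^{-K/2}.
\]
Comparing lattice points with the volume $(2s)^d/d!$ of an $\ell_1$ ball gives $\Pr[n+d\le s]\le(2es/d\ell)^d$. Integrating this tail, and using $d>K/2+1$,
\[
\E\int\varphi^2\le\frac{d}{d-K/2}\Big(\frac{2e}{d\ell}\Big)^{K/2}\le e^{CP}(P\ell)^{-K/2}.
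\]
This is the only place where we need four times as many workers to outnumber the parameters.

Let $\cB$ be the Euclidean ball of radius $52P\sqrt\ell$ about $0$. The entries of $X(t)$ have variance at most $102P\ell$, and $\|U\|\le2P\sqrt\ell$. So (G1) gives $\E\int_{\cB^c}\varphi\le e^{-2P}$. By Markov's inequality, with probability at least $1-3e^{-2P}$ we have both $\int_\cB\varphi\ge1/2$ and $\int\varphi^2\le e^{CP}(P\ell)^{-K/2}$. Cauchy--Schwarz then gives
\[
\operatorname{vol}(\cA\cap\cB)\ge e^{-CP}(P\ell)^{K/2}.
\]
Put $Q=\lfloor\eta P/2\rfloor$, $u=\lfloor\ell/Q^2\rfloor\ge1$ and $V_i=\binom i3u$. Let $\gamma_i$ be the law $N(0,V_iI)$. Since $P\ell/C\le V_Q\le P\ell$, the density of $\gamma_Q$ on $\cB$ is at least $e^{-CP}(P\ell)^{-K/2}$. Hence $\gamma_Q(\cA)\ge e^{-gQ}$ for a constant $g=g(\eta)\ge4$.

\emph{Enlarging the set.} We process the helpers one at a time. In \emph{state $i$} we hold a set $\cA_i$ with $\gamma_i(\cA_i)=e^{-gi}$. Each of its points is within $\ell_\infty$ distance $P$ of a sum obtainable by choosing one admissible interval for every worker processed so far. Whenever a set has more than the required measure, we trim it with a half-space. We start in state $Q$.

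In state $i\ge4$, an \emph{attempt} reads $B=\lceil4e^g\rceil$ fresh disjoint intervals of the current helper. Each has length $V_i-V_{i-1}=\binom{i-1}2u\le\ell$. Let $X_1,\dots,X_B$ be their sums, and put
\[
\cA'=\bigcup_j(\cA_i+X_j),\qquad F=\gamma_{i-1}(\cA'),\qquad a=e^{-gi}.
\]
Let $Y,Y'\sim\gamma_{i-1}$ be independent of each other and of the $X_j$. Each $Y-X_j$ has law $\gamma_i$. For $j\ne k$, the vectors $Y-X_j$ and $Y-X_k$ have correlation $V_{i-1}/V_i=1-3/i$. By (G3), both lie in $\cA_i$ with probability at most $a^{1+3/(2i)}=ae^{-3g/2}$. Bonferroni's inequality gives
\[
\E F\ge Ba-\tfrac12B^2ae^{-3g/2}\ge Ba/2 .
\]
The vectors $Y-X_j$ and $Y'-X_j$ have correlation $3/i$. By (G3) again, $\E\,\gamma_{i-1}(\cA_i+X_j)^2\le a^{2-6/i}=a^2e^{6g}$, so $\E F^2\le B^2a^2e^{6g}$. By the Paley--Zygmund inequality, $F\ge Ba/4\ge e^{-g(i-1)}$ with probability at least $e^{-6g}/16$. In that case the attempt succeeds and we move to state $i-1$ with the set $\cA'$.

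In state $3$, an attempt reads one fresh interval of length $u=V_3$, with sum $X$. It succeeds if $-X\in\cA_3$, which has probability $e^{-3g}$. Then $0\in\cA_3+X$, and we have the required loop.

Each helper makes up to $M'$ attempts to the right of $x_p$ and stops at its first success. A helper that fails, or is not needed, takes $a_p=b_p=x_p$ and leaves the state unchanged. Given the past, a helper fails with probability at most $q=(1-e^{-6g}/16)^{M'}$. We need $Q-2$ successes, so overall failure requires at least $Q$ of the first $2Q$ helpers to fail. This has probability at most $(4q)^Q$, which is at most $e^{-2P}$ for a large constant $M'$. Take $M=\max(BM',101)$. $\square$

\paragraph{Back to Lemma 3:} Put $\eta=\varepsilon/20$, $M=M(\eta)$, and
\[
D=\lceil\log^2P\rceil,\qquad L=\Big\lfloor\frac{\log P}{2\log(2D)}\Big\rfloor,\qquad\beta=L^{-2/3}.
\]
Then $(2D)^L\le\sqrt P$, and $L^{1/3}/(\log P)^{1/4}\to\infty$. A \emph{box} is a product of $P$ intervals in $[0,h]$, one per worker, with endpoints in $(2D)^{-L}\mathbb Z$. Its $D$ \emph{sub-boxes} lie along its diagonal: the $j$th is the product of the $j$th of $D$ equal parts of each side.

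\emph{Loops are available everywhere.} A \emph{request} consists of a box and of data $\cI,\cH,\ell,(\kappa_p)$ as in Lemma~4, with $\ell\le h$. It asks for a loop in each sub-box, with $x_p$ the midpoint of side $p$ rounded down. We consider only requests for which the windows $[x_p-M\ell,x_p+M\ell]$, $p\in\cI\cup\cH$, fit inside these sides. There are $e^{O(P\log P)}$ requests. For each of them the $D$ sub-boxes use disjoint updates, so at least half of the sub-boxes lack a loop with probability at most $2^De^{-PD/2}$. Thus, with probability at least $1-e^{-2P}$, \emph{every} request finds loops in at least half of its sub-boxes. Fix updates with this property. Requests may now be chosen adaptively.

\emph{A tree of boxes.} We build a tree of depth $L$ whose root is $[0,h]^P$. In each sub-box of a node we choose points $\ba\le\bb$. They give two children: the box from the lower corner of the sub-box to $\ba$, and the box from $\bb$ to its upper corner. For a sub-box with side $\sigma_p$, write the sides of the two children as
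\[
\tfrac12\sigma_pe^{-\iota_p}(1\pm\zeta_p).
\]
Here $\iota_p\ge0$ measures the part skipped and $\zeta_p$ the asymmetry. Each node carries numbers $\lambda_p,\mu_p,k$, which are zero at the root. On passing to a child, we add $\iota_p$ to $\lambda_p$, add $\log(1\pm\zeta_p)$ to $\mu_p$, and add $1$ to $k$ if $(\ba,\bb)$ is a loop. A node at depth $j$ therefore has sides $h(2D)^{-j}e^{\mu_p-\lambda_p}$.

Call worker $p$ \emph{active} at a node if $|\mu_p|\le1/2$. Call the node \emph{live} if at most $\eta P$ workers are inactive. We put $a_p=b_p$ at the midpoint for inactive workers. We do so for all workers if the node is not live or the sub-box lacks a loop. In these cases $\iota_p=\zeta_p=0$, so an inactive worker stays inactive.

Fix disjoint sets $\cH_0,\cH_1$ of $\lceil2\eta P\rceil$ workers each. At a live node, let $\cH$ be the active workers in $\cH_{k\bmod2}$, and let $\cI$ be the other active workers. Then $|\cH|\ge\eta P$ and $|\cI|\ge P-3\eta P-1\ge K/4+1$. Put $\chi_p=k\beta-\lambda_p$. We maintain the invariant
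\begin{equation}
0\le\chi_p\le2\beta\ \text{ for active }p,\qquad\chi_p\le\beta\ \text{ for active }p\in\cH_{k\bmod2}.\label{eq:inv}
\end{equation}
At depth $j$, let $w=h(2D)^{-j}e^{-k\beta}/D$. Active workers have $\sigma_p=we^{\mu_p+\chi_p}\in[w/2,2w]$. The node makes the request with
\[
\ell=\lfloor\beta w/20\rfloor,\qquad\kappa_p=\lceil\sigma_p(1-e^{-\chi_p})\rceil\quad(p\in\cI).
\]
This request is valid for large $P$. Indeed $\ell\ge P^{5/2-o(1)}\ge P^2$, $\kappa_p\le4\beta w+1\le100\ell$, and the windows fit because $M\beta\to0$.

Consider a loop that it returns. Since $(2\ell+1)/\sigma_p\le0.3\beta$, we have $\iota_p\in[\chi_p,\chi_p+\beta]$ on $\cI$ and $\iota_p\in[0,\beta]$ on $\cH$. The new value $\chi_p+\beta-\iota_p$ thus lies in $[0,\beta]$ on $\cI$ and in $[0,2\beta]$ on $\cH$. The next helpers come from $\cI$, so \eqref{eq:inv} is preserved. Also
\[
|\zeta_p|\le\frac{2M\ell+2}{\sigma_pe^{-\iota_p}}\le M\beta .
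\]
In particular $e^{\mu_p-\lambda_p}\le2$ for all workers at all nodes.

\emph{The leaves are short.} Descend to a leaf by choosing uniformly random children. Probabilities in this paragraph refer only to this descent. The sum of the terms $\pm\zeta_p$ is a martingale with increments at most $M\beta$. It differs from $\mu_p$ by at most $LM^2\beta^2\le1/4$. By Azuma's inequality, $p$ is inactive at the leaf with probability at most
\[
q_0=2\exp\big(-L^{1/3}/32M^2\big).
\]
By Markov's inequality, the leaf fails to be live with probability at most $q_0/\eta$. At a live node, $k$ increases with probability at least $1/2$, and all ancestors of a live leaf are live. So the leaf is live with $k<L/4$ with probability at most $e^{-L/8}$. If $p$ is active and $k\ge L/4$, then \eqref{eq:inv} gives $e^{\mu_p-\lambda_p}\le3e^{-\beta L/4}$. Altogether $\E e^{\mu_p-\lambda_p}\le e^{-L^{1/3}/C}$. The side lengths of all leaves therefore sum to
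\[
h\sum_p\E e^{\mu_p-\lambda_p}\le Phe^{-L^{1/3}/C}.
\]

\emph{The chain.} In their natural order, consecutive leaves either share a corner or are joined by a loop. Round all corners down to integers. This preserves every loop and adds at most $P$ to the size of a leaf. Cross each loop in one step, which moves the value by at most $P\sqrt K$. Cross each leaf in steps of size at most $n_0=\lfloor v^2/\log^3P\rfloor$. By (G1) and a union bound over $(h+1)^{2P}$ pairs of cuts, with probability at least $1-e^{-2P}$ every step of size at most $n_0$ in $[0,h]^P$ moves the value by at most
\[
\sqrt{4n_0(K+CP\log P)}\le Cv\sqrt K/\log P .
\]
Both movements are below $v\sqrt K(\log P)^{-3/4}$ for large $P$. The number of steps is at most
\[
2\sqrt P+\big(Phe^{-L^{1/3}/C}+P^{3/2}\big)/n_0\le J .
\]
Repeat cuts to make it exactly $J$. $\square$

\subsection{Proof of Theorems 3(a) and 4(c)}

Let $s=\lceil16v^2\rceil$. One coordinate of a sum of at least $s$ updates lies in $[-2v,2v]$ with probability at most $1/2$. Each of the four exceptional events below has probability at most $e^{-2\Lambda}$, and $4e^{-2\Lambda}\le1/R$.

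Put $\bar h=s\lceil C\Lambda\rceil+1$ and $\bar n=R\bar h+1$. By a union bound, no worker has $\bar h$ consecutive partial sums, starting at an index up to $\bar n$, whose first coordinates lie in an interval of length $2v$. By (V1), the partial sums that a worker issues in one round do lie in such an interval. So each worker issues at most $\bar h$ updates per round, and $\Phi(R)\le P\bar h\le C\Lambda Pv^2$. This proves Theorem~4(c). It also proves Theorem~3(a) when $K\le C\Lambda$.

Now let $C\Lambda\le K\le5P$. Except with probability $P(\bar n+1)^22^{-K}$, we have $\|W_p(n)-W_p(n')\|_\infty>v$ whenever $n'+s\le n\le\bar n$. By (V1), each worker then has fewer than $s$ issued updates that are not visible to everyone. At any moment of round $r$, the cut of drawn updates therefore exceeds $\nu^1(r-1)$ by size at most $Ps$. By (G1) and a union bound over all pairs of cuts in $[0,\bar n]^P$, the values of these two cuts differ in Euclidean norm by at most
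\[
\rho=CPv\sqrt\Lambda .
\]

List the updates in the order in which they are drawn, taking the workers in a fixed order within each round. If the list is finite, extend it with independent samples. Which stream supplies the next entry depends only on earlier entries and on the protocol's own randomness. Hence the list is i.i.d.\ $N(0,I_K)$. Split it into blocks of length $b=\lceil64\rho^2/K\rceil$. By (G2), except with probability $P\bar n(e/4)^{K/2}$, each of the first $P\bar n$ blocks has a sum of norm at least $\sqrt{Kb}/2\ge4\rho$.

Each completed block thus forces $\theta_1$ to travel a distance of at least $2\rho$. By Lemma~1 it travels at most $4v\sqrt KR$ in total. Using $R\ge P$,
\[
|m(R)|\le b\Big(1+\frac{2v\sqrt KR}{\rho}\Big)\le C\Big(\frac{\rho^2}{K}+\frac{\rho vR}{\sqrt K}\Big)\le\frac{C\Lambda v^2PR}{\sqrt K}.\qquad\square
\]

\section{Parameter Server Design}
\label{sec:design}

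All our protocols share one commit procedure. They differ in how the server chooses its cuts.

\subsection{System Abstraction}

Let $h$ be the largest power of two not exceeding $v^2/(C_0\Lambda)$, where $C_0$ is a large absolute constant. A \emph{plan} consists of integers $n_1\le n_2\le\cdots$ and a chain $0=\bc^{-1}=\bc^0\le\bc^1\le\cdots$. The cut $\bc^i$ must be computable from the first $n_i$ updates of each worker, and
\begin{equation}
c^i_p\le n_i\le c^{i-2}_p+4h .\label{eq:plan}
\end{equation}
Commit $i$ has two parts.
\begin{itemize}
\item \textbf{Workers.} After installing $\bc^{i-1}$, each worker issues its updates up to index $n_i$ and sends the new ones to the server, in a message that may be empty. It refuses to issue an update that would complete a run of at most $4h$ consecutive updates whose sum exceeds $v/2$ in $\ell_\infty$.
\item \textbf{Server.} After hearing from all workers, the server broadcasts $\bc^i$ and $S(\bc^i)$. It refuses if $\|S(\bc^i)-S(\bc^{i-1})\|_\infty>v/2$.
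\end{itemize}
A refusal ends all progress. A worker that has installed $\bc$ and issued $n$ updates holds the replica $S(\bc)+W_p(n)-W_p(c_p)$.

\paragraph{Lemma 5:} Under every pattern of pauses, this procedure satisfies FIFO, read-my-writes and strong VAP. Without pauses or refusals, all workers have installed $\bc^i$ after round $2i+1$. The probability that some worker refuses within $R$ rounds is at most $e^{-3\Lambda}$.

\textbf{Proof:} At any time the installed cuts are two consecutive cuts of the plan, or coincide. While a worker issues updates for commit $i$, everyone has installed at least $\bc^{i-2}$. So \eqref{eq:plan} and the worker's test give (V1). Each replica is within $v/2$ of the value of its installed cut, and the server's test then gives (V2). The half-synchronized updates are either absent or form the batch between the two installed cuts, with at most one worker's share removed. Their sum is therefore at most $v$ in $\ell_\infty$. The timing is immediate. Finally, one coordinate of one run exceeds $v/2$ in absolute value with probability at most $2e^{-v^2/32h}\le2e^{-C_0\Lambda/32}$, and there are $e^{O(\Lambda)}$ runs and coordinates. $\square$

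By \eqref{eq:plan}, staleness never exceeds $4h$ updates per worker. So the protocols also meet a clock bound, as in the combined model CVAP of~\cite{wei}.

\subsection{Implementing Theorem 2}

By simulating extra Gaussian coordinates, the server may assume that $K=\lfloor(4-\varepsilon)P\rfloor$. Here $\Lambda=\Theta(\log P)$, so $h\in[P^3,v^2]$. Divide every stream into blocks of $h$ updates. For the $j$th block, the server searches the chains described in Lemma~3 in a fixed order and takes the first one that qualifies. It refuses if there is none. It uses that chain for $J$ commits, with $n_i=jh$. This satisfies \eqref{eq:plan}.

It remains to pass from the Euclidean bound of Lemma~3 to the server's $\ell_\infty$ test. Applying one orthogonal matrix to all updates changes neither their law nor the selected chain. So, given the chain, each of its increments in value has a uniformly random direction that is independent of its length. A uniform unit vector $\omega\in\R^K$ satisfies $\Pr[|\omega_1|>t]\le2e^{-Kt^2/2}$. One coordinate of one increment thus exceeds $v/2$ in absolute value with probability at most $2\exp(-(\log P)^{3/2}/8)$.

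Only polynomially many blocks, steps and coordinates occur in $R$ rounds. With probability at least $1-1/R$, nobody refuses. At least $R/4J$ blocks are then completed, and
\[
\Phi(R)\ge\frac{Ph}{4J}\ge\frac{v^2\exp(2(\log P)^{1/4})}{C\log P}\ge v^2\exp\big((\log P)^{1/4}\big).\qquad\square
\]

\subsection{Implementing Theorem 3(b)}

The server makes the committed value follow a moving average, which changes slowly. It steers with the following greedy rule. The proof uses only $\Lambda\ge\log(PKvR)$.

\paragraph{Lemma 6:} Take $Q\ge CK\Lambda$ workers, each with a window of $h'\ge1$ updates. Let $y$ be independent of these windows, with $\|y\|\le\min(Q\sqrt{h'}/400,\,e^\Lambda)$. With probability at least $1-e^{-Q/1250}$, a greedy rule chooses a prefix of each window so that the chosen updates sum to within Euclidean distance $8K$ of $y$.

\textbf{Proof:} Process the workers in order, keeping a residual $\xi$ that starts at $y$. Once $\|\xi\|\le8K$, choose empty prefixes. Otherwise put $t=\min(h',\lfloor(\|\xi\|/8K)^2\rfloor)$, and let $X$ be the sum of the first $t$ updates in the current window. Accept this prefix if $\langle X,\xi\rangle\ge\sqrt t\|\xi\|$ and $\|X\|^2\le8Kt$, and take the empty prefix otherwise. Acceptance has conditional probability at least $0.158-1/8>0.03$. It gives
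\[
\|\xi-X\|^2\le\|\xi\|^2-2\sqrt t\|\xi\|+8Kt\le\big(\|\xi\|-\sqrt t/2\big)^2 .
\]
Each acceptance therefore reduces $\|\xi\|$ by $\sqrt{h'}/2$ or by a factor $1-1/(32K)$. So $Q/200+32K\Lambda+2\le Q/100$ acceptances suffice. Hoeffding's inequality gives the stated probability. $\square$

\paragraph{Back to Theorem 3(b):} We choose large constants $C_1$ and $C_2$ first, and the constant in the hypotheses after them. Put
\[
H=\Big\lfloor\frac{Ph}{C_1K\Lambda^3}\Big\rfloor\ge h .
\]
Let $\Delta$ be the largest power of two not exceeding $\min\{h,\,v\sqrt{H/(C_2P\Lambda)}\}$. Then $\Delta\ge v^2/(C\sqrt K\Lambda^{5/2})\ge1$. Let $h_l=2^{-l}h$ for $0\le l\le L=\log_2(h/\Delta)$. Since $L+1\le4\Lambda$, we can partition the workers into groups $0,\dots,L$, each of at least $Q=\lfloor P/4\Lambda\rfloor$ workers.

Let $G_l(\tau)$ be the sum of $W_p(\tau)$ over group $l$, and let $G=\sum_lG_l$, with $G(\tau)=0$ for $\tau\le0$. Define
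\[
z(\tau)=\frac1H\sum_{i=0}^{H-1}G(\tau-i).
\]
Each entry of $z(\tau)-G(\tau)$ has variance at most $PH$. For $k\le H$, the difference $z(\tau+k)-z(\tau)$ gives weight at most $k/H$ to at most $2H$ updates per worker. Its entries therefore have variance at most $2Pk^2/H$.

For $\tau$ a multiple of $\Delta$, let $\tau_l$ be $\tau$ rounded down to a multiple of $h_l$. Define the targets
\[
y_0=z(\tau_0)-G(\tau_0),\qquad
y_l=z(\tau_l)-z(\tau_{l-1})-\sum_{j\ge l}\big(G_j(\tau_l)-G_j(\tau_{l-1})\big)\quad(1\le l\le L).
\]
Since $\tau_L=\tau$, they telescope to
\begin{equation}
\sum_{l=0}^L\big(G_l(\tau_l)+y_l\big)=z(\tau).\label{eq:tele}
\end{equation}
The target $y_l$ depends only on $\tau_l$ and on updates of index at most $\tau_l$. Its entries are centered Gaussians, with variance at most $PH$ for $l=0$ and at most $6Ph_l$ for $l\ge1$. With probability at least $1-e^{-3\Lambda}$, all targets used in $R$ rounds therefore satisfy
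\[
\|y_l\|^2\le\frac{CP^2h_l}{C_1\Lambda^2}\le\frac{Q^2h_l}{400^2},
\]
where this $C$ does not depend on $C_1$. With the same probability, all increments $z(\tau+\Delta)-z(\tau)$ are at most $v/4$ in $\ell_\infty$.

For each group $l$, apply Lemma~6 to the target $y_l$ and the windows $(\tau_l,\tau_l+h_l]$. Let $c_p(\tau)\in[\tau_l,\tau_l+h_l]$ be the end of the prefix chosen for worker $p$. It depends on $\tau$ only through $\tau_l$, so it is nondecreasing in $\tau$. Also $\bc(0)=0$. Thus $\bc^i=\bc(i\Delta)$ and $n_i=i\Delta+h$ form a plan.

With probability at least $1-e^{-3\Lambda}$, every application of Lemma~6 to a target of the above size succeeds. Then \eqref{eq:tele} gives
\[
\|S(\bc(\tau))-z(\tau)\|_\infty\le8K(L+1)\le v/8 ,
\]
so the server never refuses. Together with Lemma~5, the total failure probability is at most $4e^{-3\Lambda}\le e^{-2\Lambda}$. After $R$ rounds, every stream is committed up to at least $\lfloor(R-1)/2\rfloor\Delta-h$. This is at least $R\Delta/8$, because $R\ge P$ and $h/\Delta\le C\sqrt K\Lambda^{3/2}$. Hence $\Phi(R)\ge P\Delta/8$, as claimed. $\square$

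\subsection{Implementing Theorem 4(a) and (b)}

For (a), run the one-parameter case of the previous protocol on each coordinate, keeping $\Lambda=\log(PKvR)$ with the full $K$. The copies have the same $n_i$, so they share their messages and workers issue whole vectors. Only the cuts differ between coordinates. Some copy fails with probability at most $Ke^{-2\Lambda}\le1/R$. Otherwise all streams are committed in all coordinates up to $R\Delta/8$, where $\Delta\ge v^2/(C\Lambda^{5/2})$.

For (b), take $c^i_p=n_i=ih$ and omit the server's test. The proof of (V1) in Lemma~5 does not use that test, and the throughput is at least $Ph/4$. $\square$

\section{Evaluation}

Our evaluation is analytical. Table~\ref{tbl:summary} compares the models. For Gaussian updates and $K\ge(4+\varepsilon)P$, under the hypotheses of Theorem~4, a designer can have any two of FIFO order on whole updates, a replica gap of $2v$, and nearly linear scaling, but not all three. In particular, the scaling observed for weak VAP in~\cite{wei} cannot be turned into a general guarantee for strong VAP as defined there.

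\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Model & Regime & Optimal $\Phi/v^2$\\ \hline
Weak VAP, FIFO & any $K$ & $\tilde\Theta(P)$\\
Strong VAP, per-parameter FIFO & any $K$ & $\tilde\Theta(P)$\\
Strong VAP, FIFO & $K\le P/(C\Lambda^3)$ & $\tilde\Theta(P/\sqrt K)$\\
Strong VAP, FIFO & $K\le(4-\varepsilon)P$ & at least $\exp((\log P)^{1/4})$\\
Strong VAP, FIFO & $K\ge(4+\varepsilon)P$ & $O_\varepsilon(1)$\\ \hline
\end{tabular}
\caption{Throughput for Gaussian updates, under the conditions on $P$, $v$ and $R$ in Theorems 1--4. The notation $\tilde\Theta$ hides powers of $\Lambda$.}
\label{tbl:summary}
\end{table}

Some cases remain open. We do not treat $K=(4+o(1))P$. When $K/P$ is a constant below four, we place the speedup only between $\exp((\log P)^{1/4})$ and $\tilde O(\sqrt P)$, and we do not know whether an efficient server can obtain an unbounded speedup. Our protocols rely on centered Gaussian updates, and we make no claim about sparse updates such as those of topic models.

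\end{document}
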